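# A SHORT PROOF OF THE RISK BOUND FOR COMBINING PROCEDURES IN PATTERN RECOGNITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yang (2000a) mixed countably many estimators of a conditional probability by likelihood weights, and bounded the squared $L_2$ risk of the mixture in terms of the risk of each candidate. The proofs known to us first bound a Kullback-Leibler risk, and then return to squared error through the Hellinger distance or Pinsker's inequality.

We give a proof without that detour. The change in a candidate's weight is written as a product of three ratios, each affine in the new label. The inequality $\log u\le u-1$ and linearity of expectation then give the theorem, for the same procedures and with smaller constants. The same factorization gives a bound in probability.

*Key words and phrases:* Aggregation, conditional probability, oracle inequality, progressive mixture.

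## 1. Introduction

This paper concerns the risk bound of Yang (2000a, Theorem 1) for combining estimators in two-class pattern recognition.

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent and identically distributed. The feature $X_i$ has distribution $\mu$ on an arbitrary measurable space, and the label $Y_i$ is 0 or 1. The function to be estimated from $Z^n=(Z_1,\dots,Z_n)$ is $f(x)=P(Y_1=1\mid X_1=x)$. Yang's theorem bounds the risk of a likelihood-weighted mixture by a multiple of the risk of any candidate, averaged over sample sizes, plus a penalty of order $1/n$.

The usual analysis of such mixtures rests on a telescoping product of predictive likelihoods. It goes back to Solomonoff (1978) and Barron (1987), and was developed for estimation by Yang (2000b) and Catoni (2004). Compact forms appear in Hutter (2003), Cesa-Bianchi and Lugosi (2006), and Juditsky, Rigollet and Tsybakov (2008, Section 4). This analysis controls the Kullback-Leibler (K-L) risk. To reach squared error, it needs a separate lower bound on the K-L divergence.

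Exponential weights built from the squared loss have also been studied, and they attain leading constant one. See Juditsky, Rigollet and Tsybakov (2008), Audibert (2009) and, without averaging over sample sizes, Høgsgaard, Rebeschini and Wegel (2026). Those are different estimators, so their bounds do not give Yang's theorem.

Here we keep Yang's estimators and the telescoping product, and dispense with the separate lower bound. The idea is to pass from the mixture to a candidate through two intermediate values: the midpoint between the mixture and the truth, and the truth itself. A linear bound on the logarithm then produces both squared errors in the theorem.

Midpoints are a familiar device in likelihood theory (Birgé and Massart (1993), van de Geer (1993)) and in inequalities between divergences (Topsøe (2000)). Van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023) build one into an aggregation algorithm. Our contribution is the three-term factorization and the direct proof it permits.

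Section 2 recalls the procedures. Section 3 states the bounds and compares our argument with the earlier ones. The proofs, which use no outside results beyond elementary probability, are in Section 4.

## 2. The Combined Procedures

Let $\delta_j$, $j\ge1$, be finitely or countably many procedures. From $Z^i$, procedure $\delta_j$ produces a measurable estimator $\hat f_{j,i}$ with values in $[0,1]$. Let $J$ be the set of $j$ for which there is a constant $0<A_j<1/2$ with
$$A_j\le \hat f_{j,i}\le 1-A_j\qquad\text{for all } i\ge1 .$$
Yang assumes that $J$ contains every index. We need only that it is nonempty.

Put $K(t,1)=t$ and $K(t,0)=1-t$. Given prior weights $\lambda_j>0$ with sum one and an integer $i_0\ge2$, define for $i\ge i_0-1$
$$
\beta_{j,i}=\frac{\lambda_j\prod_{k=i_0}^{i}K(\hat f_{j,k-1}(X_k),Y_k)}{\sum_l\lambda_l\prod_{k=i_0}^{i}K(\hat f_{l,k-1}(X_k),Y_k)},
\qquad
\tilde f_i=\sum_j\beta_{j,i}\hat f_{j,i}.
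$$
Empty products equal one, so $\beta_{j,i_0-1}=\lambda_j$. Every $j\in J$ keeps a positive weight, and hence $0<\tilde f_i<1$. Since $K$ is affine in $t$, the weights obey Bayes' rule:
$$
\beta_{j,i+1}=\beta_{j,i}\,\frac{K(\hat f_{j,i}(X_{i+1}),Y_{i+1})}{K(\tilde f_i(X_{i+1}),Y_{i+1})}. \tag{1}
$$

Yang's first procedure, $\delta_*$, takes $i_0=2$ and returns $\tilde f_n$. His second, $\delta^*$, takes an integer $2\le N_n\le n$, sets $i_0=n-N_n+2$, and returns
$$\hat f_n^*=\frac1{N_n}\sum_{i=n-N_n+1}^n\tilde f_i .$$

## 3. Risk Bounds

**A. The two risks.** Write $\|\cdot\|$ for the norm of $L_2(\mu)$. If a procedure $\delta$ produces the estimators $\hat f_i$, its individual and average cumulative risks are
$$R(f;n;\delta)=E\|f-\hat f_n\|^2,\qquad R_{seq}(f;n;\delta)=\frac1n\sum_{i=1}^nR(f;i;\delta).$$

**B. The main bound.** For $j\in J$, let $c_j=1/\{A_j(1-A_j)\}$.

**Theorem 1.** *For every $\mu$ and every conditional probability function $f$,*
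$$
R_{seq}(f;n;\delta_*)\le\inf_{j\in J}\left(\frac1n\log\frac1{\lambda_j}+c_jR_{seq}(f;n;\delta_j)\right), \tag{2}
$$
$$
R(f;n;\delta^*)\le\inf_{j\in J}\left(\frac1{N_n}\log\frac1{\lambda_j}+\frac{c_j}{N_n}\sum_{i=n-N_n+1}^nR(f;i;\delta_j)\right). \tag{3}
$$

**Remark.** Yang's bounds have a factor 2 in front of each infimum, and $A_j^{-2}$ in place of $c_j$. As $c_j\le A_j^{-2}$, Theorem 1 contains his theorem in full.

**C. Comparison with earlier proofs.** The shortest earlier proof we know is assembled from the compact treatments cited in Section 1. Apart from a final use of convexity, it has four steps.

1. Telescope the predictive likelihoods.
2. Rewrite the expected log likelihood ratios as differences of K-L divergences.
3. Bound the candidate's divergence above by a chi-square distance, using $\log u\le u-1$.
4. Bound the mixture's divergence below by Pinsker's inequality.

Yang carries out step 2 with joint densities, and step 4 by two inequalities involving the Hellinger distance.

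Step 4 is the one that calls for a further tool. The likelihood ratio of the mixture to the truth has mean one when $0<f<1$, so applying $\log u\le u-1$ to it loses the squared error entirely. The likelihood ratio of the mixture to the *midpoint*, however, has mean at most one minus the squared error. The elementary computation behind step 3 therefore handles the mixture as well as the candidate.

Our proof consists of step 1 and that computation. The logarithms are removed before any expectation is taken, so no divergence has to be introduced or compared with another.

**D. A bound in probability.** The proof controls the means of the ratios themselves, which says more than a bound on their expected logarithms. This gives the following by-product.

**Theorem 2.** *Fix $j\in J$ and $0<\alpha<1$. With probability at least $1-\alpha$,*
$$
\|f-\hat f_n^*\|^2\le\frac1{N_n}\left(\log\frac1{\lambda_j}+3\log\frac1\alpha+c_j\sum_{i=n-N_n+1}^n\|f-\hat f_{j,i}\|^2\right).
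$$

**Remark.** Deriving tail bounds from a fractional power of a likelihood ratio is standard (see, e.g., Barron and Cover (1991) and Zhang (2006)). Theorem 2 does not conflict with the deviation lower bounds of Audibert (2007), which concern leading constant one.

## 4. Proofs of the Theorems

**Proof of Theorem 1.** Fix $j\in J$. Sums and products run over $i_0-1\le i\le n$. For a given $i$, let
$$r=f(X_{i+1}),\qquad p=\tilde f_i(X_{i+1}),\qquad q=\hat f_{j,i}(X_{i+1}),\qquad m=\frac{p+r}2,$$
and write $L_t=K(t,Y_{i+1})$. Then $p,q,m\in(0,1)$, and $L_r>0$ almost surely. By (1),
$$
\frac{\beta_{j,i}}{\beta_{j,i+1}}=\frac{L_p}{L_q}=\frac{L_p}{L_m}\cdot\frac{L_m}{L_r}\cdot\frac{L_r}{L_q}=:U_iV_iW_i .
$$
The weight of $\delta_j$ starts at $\lambda_j$ and never exceeds one. Multiplying over $i$ and applying $\log u\le u-1$ to each factor, we get
$$
\log\lambda_j\le\log\prod_iU_iV_iW_i\le\sum_i(U_i+V_i+W_i-3). \tag{4}
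$$

For $0<b<1$, checking the two values of the label shows that
$$
\frac{L_a}{L_b}-1=\frac{(a-b)(Y_{i+1}-b)}{b(1-b)}. \tag{5}
$$
Given $Z^i$ and $X_{i+1}$, the label has mean $r$. So $U_i-1$, $V_i-1$ and $W_i-1$ have the respective conditional means
$$
-\frac{(r-p)^2}{4m(1-m)}\le-(r-p)^2,\qquad 0,\qquad \frac{(r-q)^2}{q(1-q)}\le c_j(r-q)^2 .
$$
(If $r$ is 0 or 1, then (5) does not apply to $V_i$. In that case $L_r=1$ almost surely, so $V_i-1\le0$, which suffices.) Add these and integrate over $X_{i+1}$, which is independent of $Z^i$:
$$
E(U_i+V_i+W_i-3\mid Z^i)\le-\|f-\tilde f_i\|^2+c_j\|f-\hat f_{j,i}\|^2. \tag{6}
$$

Taking expectations in (4) now gives
$$
\sum_iE\|f-\tilde f_i\|^2\le\log\frac1{\lambda_j}+c_j\sum_iE\|f-\hat f_{j,i}\|^2. \tag{7}
$$
For (2), take $i_0=2$ and divide by $n$. For (3), take $i_0=n-N_n+2$, divide by $N_n$, and use the convexity bound $\|f-\hat f_n^*\|^2\le N_n^{-1}\sum_i\|f-\tilde f_i\|^2$. ∎

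**Remark.** Pinsker's inequality with its sharp constant would halve the right sides of (2) and (3). Yang's theorem does not require this, but the present argument also gives it. Replace the midpoint by the points $t_h=r+h(p-r)/H$, $0\le h\le H$. As above, $L_{t_{h+1}}/L_{t_h}-1$ has conditional mean at most $-4h(r-p)^2/H^2$. Summing over $0\le h<H$ yields (7) with its left side multiplied by $2(1-1/H)$. Now let $H\to\infty$.

**Proof of Theorem 2.** Take $i_0=n-N_n+2$, and denote the right side of (6) by $-D_i$. By (6) and the inequality between geometric and arithmetic means,
$$E\{(U_iV_iW_i)^{1/3}\mid Z^i\}\le1-D_i/3\le e^{-D_i/3}.$$
Thus $T_i=(U_iV_iW_ie^{D_i})^{1/3}$ is a nonnegative function of $Z^{i+1}$ with $E(T_i\mid Z^i)\le1$. The first inequality in (4) and successive conditioning give
$$\lambda_j^{1/3}\,E\exp\Big(\frac13\sum_iD_i\Big)\le E\prod_iT_i\le1 .$$
By Markov's inequality, $\sum_iD_i\le\log(1/\lambda_j)+3\log(1/\alpha)$ with probability at least $1-\alpha$. Divide by $N_n$ and use the same convexity bound. ∎
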